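\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Short Proof of Logarithmic Regret for the Multi-Armed Bandit Problem with Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the rested multi-armed bandit problem, in which each arm is a finite Markov chain that advances only when it is played. Tekin and Liu proved that the UCB policy has logarithmic regret at every horizon once its exploration constant is at least $90S_{\max}^2r_{\max}^2/\epsilon_{\min}$. Their proof combines Gillman's large deviation theorem with a regeneration argument. We give a short, self-contained proof that uses neither. One solution $h$ of the Poisson equation replaces both: the regret decomposition is a telescoping sum in $h$, and the deviation bound comes from applying $1-z\le e^{-z}$ to the test function $1+\theta h$. The same proof lowers the threshold to $12S_{\max}r_{\max}^2/\epsilon_{\min}$ and needs neither reversibility nor aperiodicity.
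\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a player who chooses repeatedly among $K$ arms, each driven by an unknown Markov chain that stays still between plays. Our aim is an elementary proof of the theorem of Tekin and Liu \cite{tekin} that an index built from sample means has logarithmic regret in this model.

For independent rewards, Lai and Robbins \cite{lai} showed that logarithmic regret is the best possible order, and Auer et al.\ \cite{auer} attained it at every horizon with the upper confidence bound (UCB) policy. Anantharam et al.\ \cite{anantharam} extended the asymptotic theory to one-parameter families of Markov chains. Tekin and Liu analyzed UCB without a parametric assumption. They use a regeneration lemma from \cite{anantharam} to express regret through numbers of plays, and they bound those numbers with Gillman's inequality \cite{gillman}, which rests on eigenvalue perturbation theory. Their later paper \cite{tekin2} follows the same plan with Lezaud's inequality \cite{lezaud} and relaxes reversibility.

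The difficulty lies in the deviation bound, whose exponent must be \emph{linear} in the eigenvalue gap $1-\lambda_2$. Le\'on and Perron \cite{leon} obtained a sharp bound of this kind by comparison with a two-state chain. Chung et al.\ \cite{chung}, Rao \cite{rao} and Kachaiev \cite{kachaiev} give simplified proofs of bounds stated for the absolute gap, which can be much smaller than $1-\lambda_2$. The last of these proceeds through an operator factorization, a rank-one resolvent estimate, a convexity reduction and Hoeffding's lemma. Bernstein-type bounds under a weaker gap condition appear in \cite{huang,zhu}. All of these are operator estimates in a weighted $L^2$ space, and they leave the regret decomposition to a separate argument.

The closest work to ours is that of Moulos \cite{moulos}, which contains the simplest earlier analysis of UCB on Markovian arms that we know. Like Glynn and Ormoneit \cite{glynn}, he applies Hoeffding's lemma to the increments of a martingale. This squares the size of the increments, so his exploration constant is quadratic in the maximal hitting time. As a result his theorem does not imply that of \cite{tekin}, even for two-state arms (Section~\ref{sec:example}). He also assumes stationary initial states and defines regret through numbers of plays. The same square appears in Choi and Li \cite{choi}, who bound the solution of the Poisson equation by a sum of inverse eigenvalues, as we do.

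Our contributions are the following.
\begin{enumerate}
\item We avoid the square by testing the chain against an affine function of the Poisson solution. The resulting one-line estimate (\ref{eq:key}) takes the place of the operator analysis, and does not need Hoeffding's lemma.
\item We obtain the regret decomposition from the same Poisson solution, without stopping times or regenerative cycles.
\item We deduce the full theorem of \cite{tekin}, with smaller constants, for all finite irreducible arms and all initial distributions.
\end{enumerate}
The only fact about Markov chains assumed in the proof is that an irreducible stochastic matrix has $1$ as a simple eigenvalue and has a positive stationary distribution.

Several ingredients are classical. Lemma~\ref{lem:poisson} is a form of the trace bound for the fundamental matrix \cite{kemeny,seneta}; see also \cite{ortner}. The telescoping in Lemma~\ref{lem:regret} is standard in average reward control \cite{puterman}. The final count of plays is that of \cite{auer}, in the streamlined form of \cite{bubeck,moulos}. Exponential martingales built from a positive test function go back at least to Donsker and Varadhan \cite{dv}, and correcting a test function by a Poisson solution is the idea of the perturbed test function method \cite{kushner}. Variance bounds linear in the range of the Poisson solution are also known in reinforcement learning \cite{zhang}. What we believe to be new is the direct proof of Lemma~\ref{lem:tail}, and the observation that together with the trace bound it suffices for the theorem.

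Section~\ref{sec:problem} sets up the model, constructs the Poisson solution and decomposes the regret. Section~\ref{sec:policy} proves the deviation bound and the theorem. Section~\ref{sec:discussion} comments on the proof and its constants, Section~\ref{sec:example} treats two-state arms, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

There are $K\ge2$ independent arms. Arm $i$ is an irreducible Markov chain $X^i(1),X^i(2),\dots$ on a finite set $S^i$, with transition matrix $P^i$, stationary distribution $\pi^i$ and an arbitrary initial distribution. Its $k$th play pays $r^i_{X^i(k)}$, where every $r^i_x$ is positive. Put
\[
\mu^i=\sum_{x\in S^i}\pi^i_xr^i_x,\qquad \mu^*=\max_i\mu^i,\qquad \Delta^i=\mu^*-\mu^i .
\]
A superscript $*$ refers to one fixed arm with mean $\mu^*$.

In round $t$ a policy uses its past observations to select an arm $\alpha(t)$, and receives a reward $Y_t$. Let $T^i(n)$ count the plays of arm $i$ in rounds $1,\dots,n$. The regret is
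\[
R(n)=n\mu^*-E\Big[\sum_{t=1}^nY_t\Big].
\]

The eigenvalue gap $\epsilon^i$ is the minimum of $|1-\lambda|$ over the eigenvalues $\lambda\ne1$ of $P^i$. (For an arm with one state, any positive value may be used.) A reversible chain has real eigenvalues, so in that case this is the gap $1-\lambda_2$ of \cite{tekin}. We write $S_{\max}=\max_i|S^i|$. Likewise $r_{\max}$, $r_{\min}$, $\pi_{\min}$, $\epsilon_{\max}$ and $\epsilon_{\min}$ denote extremes over all arms and states. Finally, let
\[
H=S_{\max}\,r_{\max}/\epsilon_{\min}.
\]
Functions on $S^i$ are treated as column vectors, and we drop the superscript when only one arm is involved.

We begin by solving the Poisson equation. This is the only step that involves eigenvalues.

\begin{lemma}\label{lem:poisson}
For each arm there is a function $h:S\to[0,H]$ such that
\begin{equation}\label{eq:poisson}
h-Ph=\mu-r .
\end{equation}
\end{lemma}

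\begin{proof}
Let $1,\lambda_2,\dots,\lambda_{|S|}$ be the eigenvalues of $P$, and let $\Pi$ be the matrix with every row equal to $\pi$. The matrix $A=I-P+\Pi$ fixes the constants and agrees with $I-P$ on the invariant complement $\{u:\pi u=0\}$. Its eigenvalues are therefore $1$ and the nonzero numbers $1-\lambda_j$. Let $Z=A^{-1}$. From $A\mathbf 1=\mathbf 1$ and $\pi A=\pi$ we get $Z\mathbf 1=\mathbf 1$ and $\Pi Z=\Pi$, so
\begin{equation}\label{eq:Z}
(I-P)Z=I-\Pi .
\end{equation}
For $x\ne y$ this gives $Z_{xy}=(PZ)_{xy}-\pi_y<\max_zZ_{zy}$. Hence the largest entry of each column is on the diagonal. Define
\begin{equation}\label{eq:h}
h(x)=\sum_{y\in S}(Z_{yy}-Z_{xy})\,r_y .
\end{equation}
The weights $Z_{yy}-Z_{xy}$ are nonnegative, and their sum over $y$ is
\[
\operatorname{tr}Z-1=\sum_{j\ge2}\frac1{1-\lambda_j}\le\frac{|S|}{\epsilon}.
\]
Thus $0\le h\le H$. Since $h$ is a constant minus $Zr$, equation (\ref{eq:poisson}) follows from (\ref{eq:Z}).
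\end{proof}

Write $h^i$ for the function (\ref{eq:h}) of arm $i$, and set
\[
C_{\mathbf{S,P,r}}=\sum_{i=1}^K\max_{x\in S^i}h^i(x)\le KH .
\]
This constant depends only on the state spaces, transition matrices and rewards. The first use of $h$ is to pass from regret to numbers of plays.

\begin{lemma}\label{lem:regret}
Under any policy,
\[
R(n)\le\sum_{i=1}^K\Delta^iE[T^i(n)]+C_{\mathbf{S,P,r}} .
\]
\end{lemma}

\begin{proof}
After round $t$, arm $i$ is in state $X^i(T^i(t)+1)$. Let
\[
\Phi_t=\sum_{i=1}^Kh^i\big(X^i(T^i(t)+1)\big)\in[0,C_{\mathbf{S,P,r}}].
\]
Condition on all states and choices up to the selection of $i=\alpha(t)$, and let $x$ be the state of that arm. No other arm moves in round $t$, so the conditional mean of $\Phi_{t-1}-\Phi_t$ is $h^i(x)-P^ih^i(x)=\mu^i-Y_t$. Therefore
\[
E[\mu^*-Y_t]=E[\Delta^{\alpha(t)}]+E[\Phi_{t-1}-\Phi_t].
\]
Summing over $t=1,\dots,n$ proves the lemma.
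\end{proof}

\section{The Index Policy and Its Regret Analysis}\label{sec:policy}

Let $\bar r^i(s)$ be the average of the first $s$ rewards of arm $i$. For an exploration constant $L>0$, put $c_{t,s}=\sqrt{L\ln t/s}$. The policy of \cite{auer,tekin} is the following.

\begin{framed}
\noindent\textbf{UCB with exploration constant $L$}\\
In round $t\le K$, play arm $t$.\\
In round $t>K$, play any arm $i$ that maximizes
\[
\bar r^i(T^i(t-1))+c_{t,T^i(t-1)} .
\]
\end{framed}

The second use of $h$ is to bound the deviations of a sample mean.

\begin{lemma}\label{lem:tail}
For every arm, every integer $s\ge1$ and every $c>0$, each of the events $\{\bar r(s)\le\mu-c\}$ and $\{\bar r(s)\ge\mu+c\}$ has probability at most
\[
\frac32\exp\Big(-\frac{sc^2}{4r_{\max}H}\Big).
\]
\end{lemma}

\begin{proof}
Take $(f,u)=(\mu-r,\,h)$ for the first event and $(f,u)=(r-\mu,\,H-h)$ for the second. In both cases
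\[
u-Pu=f,\qquad 0\le u\le H,\qquad f\le r_{\max},
\]
and the event is $\{F_s\ge sc\}$, where $F_s=\sum_{k=1}^sf(X(k))$. We may assume $c\le r_{\max}$, since otherwise the event is empty.

Let $\theta>0$ and $v=1+\theta u\ge1$. By $1-z\le e^{-z}$ we have $Pv=v-\theta f\le ve^{-\theta f/v}$ at every state. Since $1-1/v=\theta u/v$, it follows that
\begin{equation}\label{eq:key}
e^{\theta f}\,Pv\le v\,e^{\theta^2fu/v}\le v\,e^{\theta^2r_{\max}H}.
\end{equation}
Put $M_k=e^{\theta F_k}v(X(k+1))$, so that $M_0\le1+\theta H$. Conditioning on $X(1),\dots,X(k)$ and applying (\ref{eq:key}) at the state $X(k)$ gives $E[M_k]\le e^{\theta^2r_{\max}H}E[M_{k-1}]$. As $M_s\ge e^{\theta F_s}$, Markov's inequality yields
\[
\Pr(F_s\ge sc)\le(1+\theta H)\,e^{s\theta^2r_{\max}H-s\theta c}.
\]
Now choose $\theta=c/(2r_{\max}H)$, for which $\theta H\le1/2$.
\end{proof}

We can now prove the main result. Its second assertion, restricted to aperiodic and reversible arms, is Theorem~1 of \cite{tekin}.

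\begin{theorem}\label{thm:main}
Let the arms be finite irreducible Markov chains with positive rewards. If $L\ge12S_{\max}r_{\max}^2/\epsilon_{\min}$, then for all $n\ge1$ the UCB policy satisfies
\begin{equation}\label{eq:main}
R(n)\le\sum_{i:\Delta^i>0}\Big(\frac{4L\ln n}{\Delta^i}+3\Delta^i\Big)+C_{\mathbf{S,P,r}} .
\end{equation}
In particular, if $L\ge90S_{\max}^2r_{\max}^2/\epsilon_{\min}$, then
\begin{equation}\label{eq:TL}
R(n)\le\sum_{i:\Delta^i>0}\Big(\frac{4L\ln n}{\Delta^i}+C^i\Delta^i\Big)+C_{\mathbf{S,P,r}} ,
\end{equation}
where $C^i=1+(D^i+D^*)\beta$, $\beta=\sum_{t\ge1}t^{-2}$ and
\[
D^i=\frac{|S^i|}{\pi_{\min}}\Big(1+\frac{\epsilon_{\max}\sqrt L}{10|S^i|r_{\min}}\Big).
\]
\end{theorem}

\begin{proof}
Fix an arm $i$ with $\Delta^i>0$. For $t\ge2$, let $B_t$ be the event that for some $s\in\{1,\dots,t\}$,
\[
\bar r^*(s)\le\mu^*-c_{t,s}\quad\text{or}\quad\bar r^i(s)\ge\mu^i+c_{t,s}.
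\]
We have $sc_{t,s}^2=L\ln t\ge12r_{\max}H\ln t$. Lemma~\ref{lem:tail} and a union bound therefore give
\[
\Pr(B_t)\le2t\cdot\tfrac32t^{-3}=3t^{-2}.
\]

Suppose that arm $i$ is played in a round $t$ with $K<t\le n$, and that $B_t$ does not occur.\footnote{The proof in \cite{tekin} uses $\ln(t-1)$ in the index of round $t$. For that convention, use $B_{t-1}$ and $c_{t-1,s}$ in round $t$. Nothing else changes, because $t-1\ge K\ge2$.} With $s=T^i(t-1)$ and $s^*=T^*(t-1)$,
\[
\mu^*<\bar r^*(s^*)+c_{t,s^*}\le\bar r^i(s)+c_{t,s}<\mu^i+2c_{t,s}.
\]
Hence $1\le s<4L\ln n/(\Delta^i)^2$. Different plays of arm $i$ have different values of $s$, so there are at most $4L\ln n/(\Delta^i)^2$ such rounds. Adding the initial play and the rounds in which $B_t$ occurs, we obtain
\[
E[T^i(n)]\le\frac{4L\ln n}{(\Delta^i)^2}+1+3(\beta-1).
\]
Since $\beta<5/3$, Lemma~\ref{lem:regret} gives (\ref{eq:main}). Finally, (\ref{eq:TL}) follows because $90S_{\max}^2\ge12S_{\max}$ and $C^i\ge1+2\beta>3$.
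\end{proof}

\section{Discussion}\label{sec:discussion}

The proof depends on the choice of $v$ in (\ref{eq:key}). The ideal test function is the Perron eigenvector of the tilted matrix $\operatorname{diag}(e^{\theta f})P$, and the perturbation proofs work to control its eigenvalue. The usual martingale proof amounts to taking $v=e^{\theta u}$. Then $Pv$ has to be estimated, and Hoeffding's lemma does so at a cost of order $\theta^2H^2$ in the exponent. For $v=1+\theta u$, the Poisson equation gives $Pv$ exactly, and the cost is $\theta^2r_{\max}H$. Because (\ref{eq:key}) holds at every state, no factor depending on the initial distribution arises. This is why $C^i$ can be replaced by $3$.

The price is a factor $S_{\max}$ in the exponent of Lemma~\ref{lem:tail}, which enters through the trace. Spectral inequalities such as \cite{leon} have no such factor, and on large state spaces they permit a smaller $L$ than ours. The hypothesis of \cite{tekin} already contains $S_{\max}^2$, so nothing is lost relative to that theorem.

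The additive constant has not been enlarged either. In \cite{tekin} it is $\sum_i\sum_yr^i_yC_{P^i}$, where $C_{P^i}$ is introduced as a bound on the mean passage times of arm $i$. By (\ref{eq:Z}), the function $m(x)=(Z_{yy}-Z_{xy})/\pi_y$ vanishes at $y$ and satisfies $m=1+Pm$ elsewhere. It is thus the mean passage time from $x$ to $y$ \cite{kemeny}, and (\ref{eq:h}) gives $h^i\le\sum_y\pi^i_yr^i_yC_{P^i}\le\sum_yr^i_yC_{P^i}$.

\section{An Example}\label{sec:example}

Take an arm with states $0$ and $1$ and positive switching probabilities $p_{01}$ and $p_{10}$. Then $\epsilon=p_{01}+p_{10}$ and $Z=\Pi+(I-\Pi)/\epsilon$, so
\[
h(0)=r_1/\epsilon,\qquad h(1)=r_0/\epsilon .
\]
The five-arm instance S.1 of \cite{tekin} has $r_{\max}=1.8$ and $\epsilon_{\min}=0.8$. The sufficient condition given there is $L\ge1458$, and Theorem~\ref{thm:main} requires $L\ge97.2$.

Two-state arms also show why a bound quadratic in hitting times is not enough. Let all arms have $r_0=1$ and $r_1=2$, and let the arm with the smallest gap have $p_{01}=p_{10}=p$. Its gap is $2p$ and its maximal hitting time is $1/p$. The condition of \cite{tekin} is $L\ge720/p$, and ours is $L\ge48/p$. Theorem~4 of \cite{moulos} requires at least $L>1/p^2$, which for $p<1/720$ excludes values allowed in \cite{tekin}. At the other extreme, as $p\to1$, the absolute gap $2(1-p)$ tends to $0$, while the thresholds $720/p$ and $48/p$ stay bounded.

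\section{Conclusion}\label{sec:conclusion}

We proved the regret bound of Tekin and Liu from one solution of the Poisson equation for each arm. A trace bounds that solution, a telescoping sum decomposes the regret, and an affine test function controls the sample means. The argument applies to all finite irreducible arms and lowers the sufficient exploration constant by a factor of $7.5\,S_{\max}$.

\end{document}
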